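# Robust Exact Tracking of a Time-Varying Parameter Vector from One Output: A Necessary and Sufficient Excitation Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discontinuous gradient algorithm can follow one time-varying parameter without error. We determine when $n$ such parameters can be followed from a single output. The regressor is bounded, and the parameters and their first $k$ derivatives have known bounds. Exact tracking that tolerates small noise is then possible if and only if the regressor eventually excites, uniformly in time, every moving direction of that smoothness. For $n\ge2$ this forces the regressor to be less smooth than the parameters. Under this condition alone, a time-invariant sliding-mode estimator with at most $2(nk+1)^3$ states, tuned to the bounds and to the level of excitation, converges in a prescribed time from every initial state. The construction extends to instantaneously observable linear systems with measurable coefficients, a constant input matrix and bounded signals. For Hölder regressors with matching excitation, a simpler estimator has the optimal order of error under small noise.

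## I. Introduction

Consider the linear regression
$$y(t)=u^T(t)\theta(t)+\nu(t),\tag{1}$$
where the scalar $y$ and the regressor $u\in\mathbb R^n$ are measured, $\nu$ is noise, and $\theta$ is unknown. If $\theta$ is constant, persistent excitation (PE) characterizes exponential convergence of the gradient algorithm [2]. If $\theta$ varies, algorithms based on PE leave a residual error [3], unless the variation obeys a model such as constant velocity [4].

Sliding modes can remove errors of this type, as Levant's differentiator shows [5]. Rueda-Escobedo and Moreno [1] applied the idea to (1). Their discontinuous gradient algorithm tracks one parameter with bounded derivative exactly. They also observed that the discontinuous algorithm can fail for $n>1$, even with constant parameters. Later results for vectors assume an injective regressor [6], which takes at least $n$ outputs. The unknown-input observers for time-varying systems in [7]–[9] need differentiable coefficients. They do not settle (1), because a smooth regressor never determines a freely varying vector.

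This paper finds the condition that takes the place of PE for exact tracking. It results from letting the test direction in the definition of PE move. For bounded regressors and parameters with known derivative bounds, it is necessary for any robustly exact estimator, even a non-causal one. It is also sufficient for a finite-dimensional one (Theorem 1).

Sufficiency comes from an exact observer for instantaneously observable linear systems with bounded signals and a constant input matrix. This observer needs no smoothness or constant-rank assumption (Theorem 2). As a consequence, a small nowhere Lipschitz probing signal allows exact on-line identification of a uniformly controllable plant in observer form with bounded state. Its coefficients must be smooth, with known bounds, but need not vary slowly (Theorem 3). Finally, we find the optimal order of the noise error for a class of Hölder regressors (Theorem 4).

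Several ingredients have precedents. That a rough signal separates smoother coefficients is the principle behind the deterministic Norris and Doob–Meyer theorems [10], [11]. Fast probing is used in [12] for approximate control of rapidly varying plants. Riccati filters with guaranteed error bounds are classical [13]. Our induction on rank resembles the structure algorithm [14] and Glaeser refinement [15]. Exact differentiation with an adaptive window, which stores the past signal, appears in [16], and a sliding-mode follower is added to it in [17]. The main new step is to reach every accuracy with the same number of states, under only the necessary condition.

## II. Motivation and Problem Statement

Signals are defined on an interval $J$ that starts at $t_0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=0$. Eigenvalues $\lambda_j$ are in decreasing order.

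A function $w$ is *$k$-smooth* if $w^{(k-1)}$ is Lipschitz. Its jet is $[w]=(w,\dot w,\dots,w^{(k-1)})$. The class $\Theta_k(L)$ consists of the $k$-smooth $\theta$ with $|[\theta]|\le L$ and $|\theta^{(k)}|\le L$.

There are two obstacles to exact tracking when $n\ge2$. First, a gradient algorithm moves its estimate along $u(t)$, while $\dot\theta(t)$ can point anywhere. Second, the output may not determine $\theta$. Call a $k$-smooth $w\not\equiv0$ on an interval a *null curve* if $u^Tw=0$ almost everywhere there. After multiplication by a small bump function, a null curve is a parameter in $\Theta_k(L)$ with zero output. If $u$ is $k$-smooth on some interval, then $(u_2,-u_1,0,\dots,0)$ or $(1,0,\dots,0)$ is a null curve. The following definition excludes such curves uniformly in time.

**Definition 1.** The regressor has *moving persistent excitation of order $k$* (MPE$_k$) on $J$ if there is a function $\epsilon:(0,1]\to(0,\infty)$, called a *profile*, such that
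$$\int_{t-\tau}^t|u^T(s)w(s)|\,ds\ge\epsilon(\tau)\tag{2}$$
for all $\tau\in(0,1]$, all $[t-\tau,t]\subset J$, and all $k$-smooth $w$ with $|[w](t)|=1$ and $|w^{(k)}|\le1/\tau$. △

Noise is measurable and locally bounded. Its size is
$$\|\nu\|_*=\sup_t\int_{[t,t+1]\cap J}|\nu|,$$
so short bursts of large amplitude count as small.

**Definition 2.** An *estimator* is any rule that assigns an estimate $\hat\theta(\cdot)$ to a record of data.

- It is *robustly exact from $t_1$* on a class of signals if for every $\eta>0$ there is $\delta>0$ such that, throughout the class, $\|\nu\|_*\le\delta$ implies $|\hat\theta(t)-\theta(t)|\le\eta$ for all $t\ge t_1$.
- It is a *sliding-mode estimator* if it has the form $\dot z=\mathcal F(z,\omega(t))$, where $z$ is finite-dimensional, $\omega(t)$ is the current measurement, $\mathcal F$ is locally bounded, and the estimate is a block of $z$. △

A robustly exact estimator has zero error after $t_1$ when there is no noise.

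A solution of a sliding-mode estimator is an absolutely continuous function whose derivative lies, almost everywhere, in the convex hull of the limit values of $\mathcal F$ at $(z(t),\omega(t))$. Such solutions exist locally and include all Filippov solutions [18]. In Theorems 1–3, every solution is complete, and robust exactness holds uniformly over all solutions and all initial states.

## III. Main Result

We first treat regression and then dynamical systems. After that we describe the estimator and discuss its accuracy. Proofs are in the Appendices.

### A. Linear Regression

**Theorem 1.** Let $u:[0,\infty)\to\mathbb R^n$ be bounded and measurable, let $k\ge1$ and $L>0$. The following are equivalent.

(a) $u$ has MPE$_k$ on some half-line.

(b) Some estimator is robustly exact on $\Theta_k(L)$ from some time on.

(c) Some sliding-mode estimator with at most $2(nk+1)^3$ states is robustly exact on $\Theta_k(L)$ from some time on.

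If (a) holds on $[t_0,\infty)$ and $T>0$, the estimator in (c) can be made robustly exact for the whole jet $[\theta]$ from $t_0+T$. Its design uses only $n,k,L,T$, a bound on $u$, and the profile.

If $u$ is periodic, (a)–(c) hold if and only if there is no null curve, that is, if and only if the noise-free output determines $\theta$. △

### B. Linear Time-Varying Systems

The jet of $\theta$ is the state of a chain of integrators with an unknown input. This leads to the system
$$\dot\chi=A(t)\chi+Bd(t),\qquad y=C(t)\chi,\qquad \chi\in\mathbb R^N.\tag{3}$$
The matrix $B$ is constant. The matrices $A$ and $C$ are measurable and are measured on line. For some $L\ge1$,
$$\|A\|,\ \|B\|,\ \|C\|,\ |\chi|\le L,\qquad |d|\le1.\tag{4}$$
The estimator receives $\omega=(A,C,y)+\nu$, so noise may now affect every channel.

**Definition 3.** System (3) is *instantaneously observable with profile $\epsilon$* if
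$$\int_{t-\tau}^t|Cw|\ge\epsilon(\tau)$$
for all $\tau\in(0,1]$, all $[t-\tau,t]\subset J$, and all solutions of $\dot w=Aw+Bv$ with $|w(t)|=1$ and $|v|\le1/\tau$. △

**Theorem 2.** Fix the dimensions, $B$, $L$, a profile $\epsilon$, and $T>0$. There is one sliding-mode estimator of $\chi$, with at most $2(N+1)^3$ states, that is robustly exact from $t_0+T$ on the class of all systems (3), (4) that are instantaneously observable with profile $\epsilon$. △

The hypothesis is necessary if the conclusion is to hold for every $T$, uniformly on all subintervals. Indeed, a fixed small multiple of $w$ is an admissible trajectory on $[t-\tau,t]$, and the estimator must distinguish it from zero.

Next consider a plant of order $m$ in observer form, with scalar input $u_p$:
$$\dot\zeta=S\zeta+a(t)\zeta_1+b(t)u_p,\qquad y=\zeta_1.\tag{5}$$
Here $S\zeta=(\zeta_2,\dots,\zeta_m,0)$, and the state and all $2m$ coefficients are unknown. Put $F=S+a\mathrm e_1^T$, where $\mathrm e_1$ is the first basis vector, and $\mathcal Dg=\dot g-Fg$. We assume uniform controllability [19] in the form
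$$\big|\det[\,b,\ \mathcal Db,\ \dots,\ \mathcal D^{m-1}b\,]\big|\ge1/L.\tag{6}$$

**Theorem 3.** Fix $m$, $L$, $T>0$, and a continuous periodic signal $\xi$ that is Lipschitz on no interval. Consider all plants (5), (6) with $(a,b)\in\Theta_{2m}(L)$ and $|\zeta|\le L$, driven by $u_p=\xi+u_0$ with $u_0\in\Theta_1(L)$. There is one sliding-mode estimator of $(\zeta,a,b)$, fed only by $u_p$ and $y$, that is robustly exact on this class from $t_0+T$. △

The amplitude of $\xi$ may be arbitrarily small and $L$ arbitrarily large. The signal $u_0$ may come from feedback.

### C. The Estimator

The data are first projected onto the compact convex set
$$\Omega=\{\|A\|\le L,\ \|C\|\le L,\ |y|\le L^2\}.$$
This does not increase the noise. Let $\operatorname{sat}$ be the projection onto the ball of radius $L$.

The basic unit is a cascade of $N$ stages. Stage $j$ produces a virtual measurement $p_j\approx\Pi_j\chi$ that contains at least $j$ well-conditioned equations. Its states are a vector $p_j$, a symmetric matrix $\Pi_j$, and a symmetric matrix $M_j$ of order $N+1$. With $\Pi_0=0$ and $p_0=0$, write
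$$M_j=\begin{bmatrix}P_j&-q_j\\-q_j^T&*\end{bmatrix},\quad G_j=\begin{bmatrix}C&-y\\\Pi_{j-1}&-p_{j-1}\end{bmatrix},\quad\bar A=\begin{bmatrix}A&0\\0&0\end{bmatrix},\quad\bar B=\begin{bmatrix}B\\0\end{bmatrix}.$$
The stage has positive gains $\beta_j,R_j,\Lambda_j$. It consists of a Riccati filter,
$$\dot M_j=-\bar A^TM_j-M_j\bar A-\beta_j^{-1}M_j\bar B\bar B^TM_j-\beta_jM_j+\beta_j^5G_j^TG_j,\tag{7}$$
and a memory that is refreshed only when the filter is informative enough:
$$\begin{aligned}\dot\Pi_j&=\mu_j(\Phi_j-\Pi_j),&\Phi_j&=(P_j+R_jI)^{-1}P_j,\\ \dot p_j&=\mu_j(\varphi_j-p_j),&\varphi_j&=\operatorname{sat}\big((P_j+R_jI)^{-1}q_j\big).\end{aligned}\tag{8}$$
Here $\mu_j=\Lambda_j\max\{0,\operatorname{tr}\Phi_j-j+\tfrac12\}$. The output is $\operatorname{sat}(\Pi_N^{-1}p_N)$, where eigenvalues of $\Pi_N$ below $1/4$ are raised to $1/4$ before inversion. The cascade has $N(N^2+3N+1)$ states.

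Proposition 2 shows that suitable gains give any prescribed accuracy and settling time. To obtain exactness, the estimator moves through a sequence of such tunings.

Fix $\kappa\ge24L$ and put $r_i=4^{-i}$ for $i\ge0$. Let $\dot Z=f_i(Z,\omega)$, with output $g_i(Z)$ and invariant set $\mathcal K_i$, be the cascade of Proposition 2 for $\eta=(r_i/\kappa)^2$. Rescale its state so that $|Z|\le r_i/8$ and $|f_i|\le1$ on $\mathcal K_i$. Let $\pi_i$ be the projection onto $\mathcal K_i$.

Two copies $Z_0,Z_1$ alternate, under the control of a scalar state $\rho$. For $0<\rho\le1$:

- Copy $Z_l$ uses the index $i\equiv l\pmod2$ for which $r_i/4<\rho\le4r_i$.
- The current output is $\vartheta=g_i(\pi_iZ_{i\bmod2})$, for the index $i$ with $r_i/2<\rho\le2r_i$.

For $\rho>1$ use the indices of $\rho=1$. For $\rho\le0$ replace $f_i,\pi_i,\vartheta$ by zero.

Let $\psi(z)=(|z|^{1/2}+|z|^{3/2})\operatorname{sgn}z$, a composite correction of the kind used in [1]. With $s=\hat\chi-\vartheta$ and $e=C\hat\chi-y$, the estimator is
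$$\begin{aligned}\dot{\hat\chi}&=A\hat\chi-B\operatorname{sgn}(B^Ts)-\kappa\psi(s),\\ \dot\rho&=\kappa\min\{1,|s|+|e|\}^{1/2}-\kappa\psi(\rho),\\ \dot Z_l&=f_i(\pi_iZ_l,\omega)-48\kappa(1+|Z_l|^2)\operatorname{sgn}(Z_l-\pi_iZ_l).\end{aligned}\tag{9}$$
In (7)–(9), $A,C,y$ stand for the measured values. The right-hand side is locally bounded, and there are $2N^3+6N^2+3N+1\le2(N+1)^3$ states.

### D. Accuracy under Noise

A much simpler estimator is available when the regressor is equally rough at all scales. Suppose $|u(t)|=1$ on $[0,\infty)$ and, for some $\alpha\in(0,1)$ and $H,c_0>0$,
$$|u(t)-u(s)|\le H|t-s|^\alpha,\qquad\frac1\ell\int_t^{t+\ell}|u^Tw|\ge c_0\ell^\alpha,\tag{10}$$
for all $s,t\ge0$, all $\ell\in(0,1]$ and all constant unit vectors $w$.

Put $e=u^T\hat\theta-y$, $h=\max\{\sigma,0\}^{1/2}$ and $\lambda=2/\max\{h,\|P\|,|q|/2\}$, with $\lambda=0$ if this maximum vanishes. With $P^+$ the pseudoinverse, consider
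$$\begin{aligned}\dot{\hat\theta}&=-K\operatorname{sgn}(e)\,u-3\operatorname{sgn}(\hat\theta-P^+q),&\dot\sigma&=|e|/K-h,\\ \dot P&=uu^T-\lambda P,&\dot q&=uy-\lambda q.\end{aligned}\tag{11}$$
The first correction is the discontinuous gradient of [1]. The second follows a least-squares estimate whose window $h$ adapts to the output error.

**Theorem 4.** Assume (10), $|u|=1$, $\theta\in\Theta_1(1)$, and $|\nu(t)|\le\delta$ for all $t$. Start (11) from $\hat\theta(0)=u(0)y(0)$, $\sigma=0$, $P=0$, $q=0$. There is $K_0(\alpha,H,c_0)$ such that, for $K\ge K_0$ and all $\delta\ge0$ with $K\delta^{1-\alpha}\le1$, every solution satisfies
$$|\hat\theta(t)-\theta(t)|\le K\delta^{1-\alpha}\qquad(t\ge15).$$
If $n\ge2$ and $\delta$ is small, every estimator has worst-case error at least $\delta^{1-\alpha}/(2H)$ at every time. △

Thus one tuning is exact without noise and has the optimal order at every small noise level.

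## IV. Examples

### A. Scalar Case

For $n=1$, a periodic regressor has MPE$_k$ exactly when there is no interval on which it vanishes almost everywhere. This agrees with the requirement for exact tracking stated in [1]. For $u=1$, Theorem 1 gives a robust exact differentiator for bounded signals, in the spirit of [5].

### B. Vector Case

The sinusoidal regressor simulated in [1] is PE. Being smooth, it has null curves of every order, so no algorithm can track exactly with it.

One rough signal, on the other hand, serves any number of parameters. Let $\xi$ be continuous, periodic and Lipschitz on no interval. Let $\phi:\mathbb R\to\mathbb R^n$ be analytic with linearly independent components, for example $\phi(z)=(1,z,\dots,z^{n-1})$. Then $u=\phi(\xi)$ has MPE$_k$ for every $k$.

To see this, suppose that $w$ is a null curve and put $f(t,z)=w^T(t)\phi(z)$. By analyticity there is a least $i\ge1$ with $\partial_z^if(t,\xi(t))\not\equiv0$. The function $\partial_z^{i-1}f$ is Lipschitz in $t$ and vanishes on the graph of $\xi$. Near a point of the graph where $\partial_z^if\ne0$, the mean value theorem shows that $\xi$ is Lipschitz. This is a contradiction.

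The regressor may be differentiable if the parameters are smoother still. If $\xi$ is continuous, periodic and $k$-smooth on no interval, then $u=(1,\xi)$ has MPE$_k$. A null curve would give $\xi=-w_1/w_2$ on some interval.

An example of (10) is $u=U/|U|$, where
$$U=(1,\xi_1,\dots,\xi_{n-1}),\qquad\xi_i(t)=\sum_{l\ge0}b^{-\alpha l}\cos(ib^lt),$$
and $b>n$ is a large integer. These Weierstrass series are $\alpha$-Hölder. Given a unit vector $w=(w_0,\dots,w_{n-1})$, choose $i\ge1$ maximizing $|w_i|$, and the least $l$ with $2\pi b^{-l}\le\ell$. Average $U^Tw\cos(ib^lt)$ over an interval of length $2\pi b^{-l}$.

By orthogonality, the constant term and the levels $\ge l$ contribute $w_ib^{-\alpha l}/2$. By their Lipschitz bound, the lower levels contribute at most $2\pi n^2|w_i|b^{-\alpha l}/(b^{1-\alpha}-1)$. For large $b$, the mean of $|U^Tw|$ on a window of length $\ell$ is therefore at least a constant times $|w_i|\ell^\alpha$. If $|w_i|$ is below a small constant, then $|U^Tw|\ge1/2$ instead. This proves (10).

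## V. Conclusions

For bounded regressors and parameters with known derivative bounds, robust exact tracking is governed by excitation along moving directions. Whenever any estimator achieves it, a finite-dimensional sliding-mode estimator does.

The general construction is an existence result. Its gains depend on the profile and can be very large, and neither its dimension nor its noise error is claimed to be optimal. We leave open whether knowledge of the profile can be avoided, and whether the optimality in Theorem 4 extends to all MPE regressors.

## Appendix I. Moving Persistent Excitation and the Cascade

Throughout this appendix the hypotheses of Theorem 2 hold, and all choices are uniform over its class of systems. The first proposition says that a filter supplied with $j-1$ good equations at all times soon finds $j$ of them.

**Proposition 1.** For all $R,\tau>0$ there is $\beta_0$ with the following property. Let $\beta\ge\beta_0$ and $1\le j\le N$. On an interval $[t_*-2\tau,t_*]\subset J$, suppose that $0\preceq\Pi\preceq I$, that $\operatorname{tr}\Pi\ge j-\frac74$, and that $P\succeq0$ solves
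$$\dot P=-A^TP-PA-\beta^{-1}PBB^TP-\beta P+\beta^5(C^TC+\Pi^2).\tag{12}$$
Then $\lambda_j(P)>R$ somewhere on the interval.

*Proof.* Put $v_M=(24R)^{1/2}$. Decreasing $\tau$ only strengthens the claim, so assume
$$\tau\le1,\qquad v_M\le1/\tau,\qquad(1+Lv_M\tau)e^{L\tau}\le2.$$
Along $\dot w=Aw+Bv$ with $v=\beta^{-1}B^TPw$, equation (12) gives
$$\tfrac d{dt}(w^TPw)=-\beta w^TPw+\beta|v|^2+\beta^5(|Cw|^2+|\Pi w|^2).$$
Hence, for $0<h\le1/\beta$,
$$(w^TPw)(t-h)+\int_{t-h}^t\Big(\beta|v|^2+\beta^5|Cw|^2+\beta^5|\Pi w|^2\Big)\le3(w^TPw)(t).\tag{13}$$

*Step 1: the first $j-1$ eigenvalues are large.* Let $j\ge2$, $t\ge t_*-\tau$ and $h=\beta^{-2}$. The mean $\bar\Pi$ of $\Pi$ on $[t-h,t]$ has eigenvalues in $[0,1]$ and trace at least $j-\frac74$. Therefore $\lambda_{j-1}(\bar\Pi)\ge1/(4N)$.

Take a unit vector $w(t)$ in the span of its first $j-1$ eigenvectors, and put $Q=(w^TPw)(t)$. By (13) and Cauchy–Schwarz, both $\int|v|$ and $h^{-1}\int|\Pi w|$ are at most $(3Q\beta^{-3})^{1/2}$. Gronwall's inequality gives
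$$\frac1{4N}\le|\bar\Pi w(t)|\le\frac1h\int_{t-h}^t|\Pi w|+\sup_{[t-h,t]}|w-w(t)|=O\big(h+(Q\beta^{-3})^{1/2}\big).$$
For large $\beta$ this yields $Q\ge c\beta^3$, with $c=c(N,L)>0$. By the min–max principle, $\lambda_{j-1}(P(t))\ge c\beta^3$.

Let $E(t)$ be the span of the eigenvectors of $P(t)$ with indices $j,\dots,N$. Then
$$\operatorname{dist}(z,E(t))^2\le z^TP(t)z/(c\beta^3)\quad\text{for all }z.\tag{14}$$
This is trivially true for $j=1$ as well.

*Step 2: an almost invisible trajectory.* Suppose $\lambda_j(P)\le R$ throughout. Divide $[t_*-\tau,t_*]$ into $\lceil\beta\tau\rceil$ equal steps, of length $h\in[1/(2\beta),1/\beta]$. Start with a unit vector in $E(t_*)$ and solve the equation for $w$ backward. At each grid point $t$, project $w$ orthogonally onto $E(t)$.

If $|w|\le2$ at the right end of a step, the right side of (13) is at most $12R$. On that step,
$$\int|v|\le v_Mh,\qquad\int|Cw|\le v_Mh\beta^{-2}.$$
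By (13) and (14), the next projection moves $w$ by $O(\beta^{-3/2})$. Projections do not increase the norm. Induction therefore gives $|w|\le(1+Lv_M\tau)e^{L\tau}\le2$ on all steps, and the jumps add up to $O(\beta^{-1/2})$.

Replace $v$ by its mean $\bar v$ on each step, and solve $\dot{\bar w}=A\bar w+B\bar v$ with $\bar w(t_*)=w(t_*)$. Then $|\bar v|\le1/\tau$ and $|\int_t^{t_*}(v-\bar v)|\le2v_Mh$. Gronwall's inequality gives $\sup|w-\bar w|=O(\beta^{-1/2})$. Thus $\int|C\bar w|=O(\beta^{-1/2})$, which contradicts Definition 3 for large $\beta$. ∎

**Proposition 2.** For every $\eta\in(0,1]$ there are gains for the cascade, a compact convex set $\mathcal K\ni0$, and $\delta>0$ with the following properties. The vector field $f$ and the output $g$ are Lipschitz on $\mathcal K\times\Omega$ and $\mathcal K$, respectively. The set $\mathcal K$ is forward invariant for all data in $\Omega$. If a solution $Z$ lies in $\mathcal K$ on $[t-\eta,t]\subset J$ and $\|\nu\|_*\le\delta$, then $|g(Z(t))-\chi(t)|\le\eta$.

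*Proof.* We always take $\beta_j\ge4L$. Define $\mathcal K$ by
$$0\preceq M_j\preceq8L^4\beta_j^4I,\qquad0\preceq\Pi_j\preceq I,\qquad|p_j|\le L.$$
Equation (7) preserves positive semidefiniteness. Since $\|G_j\|^2\le4L^4$, it gives
$$\tfrac d{dt}\lambda_1(M_j)\le(2L-\beta_j)\lambda_1(M_j)+4L^4\beta_j^5.$$
Equations (8) form convex combinations. Thus $\mathcal K$ is invariant. The Lipschitz properties follow from the formulas.

Assume first that $\nu=0$, and call the starting time $0$. We prove by induction that, for every $\eta\in(0,1]$, the first $j$ stages can be tuned so that, from every initial state in $\mathcal K$,
$$\operatorname{tr}\Pi_j\ge j-\tfrac34,\qquad|\Pi_j\chi-p_j|\le\eta\qquad(t\ge\eta).\tag{15}$$
This is trivial for $j=0$. For $j\ge1$, drop the index $j$ and set $R=4/\eta^2$ and $h=\eta/(8L^2)$. Choose $\beta$ so large that Proposition 1 applies with $(4NR,h/4)$ in place of $(R,\tau)$, and
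$$16L^6\beta^4e^{-\beta\eta/4}\le1.$$
Then tune the preceding stages to accuracy $\min\{\eta/4,\beta^{-2}\}$.

Let $\bar\chi=(\chi,1)$ and $V=\bar\chi^TM\bar\chi$. We always have $V\le16L^6\beta^4$. For $t\ge\eta/4$ we have $|G\bar\chi|\le\beta^{-2}$, so
$$\dot V=2d^T\bar B^TM\bar\chi-\beta^{-1}|\bar B^TM\bar\chi|^2-\beta V+\beta^5|G\bar\chi|^2\le-\beta V+2\beta.$$
Hence $V\le3$ for $t\ge\eta/2$. Cauchy–Schwarz for the form $M$ gives
$$|z^T(P\chi-q)|\le(z^TPz)^{1/2}V^{1/2}.$$
Since $\|P^{1/2}(P+RI)^{-1}\|\le1/(2\sqrt R)$ and $|\Phi\chi|\le L$, it follows that
$$|\Phi\chi-\varphi|\le\eta/2\qquad(t\ge\eta/2).\tag{16}$$

Fix $t\ge\eta$. The block $P$ satisfies (12) with $\Pi_{j-1}$. At some time in $[t-h,t-h/2]$ we therefore have $\lambda_j(P)>4NR$, and hence $\operatorname{tr}\Phi\ge j-\frac14$.

The derivative of $\Phi$ has a bound independent of $\Lambda$. So $\operatorname{tr}\Phi\ge j-\frac38$ for a further time $\ell\in(0,h/2]$, where $\ell$ does not depend on $\Lambda$ or on the trajectory. Thus $\int_{t-h}^t\mu\ge\Lambda\ell/8$.

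By (8), $(\Pi,p)(t)$ is a weighted mean of $(\Pi,p)(t-h)$ and of values $(\Phi,\varphi)(s)$ with $s\in[t-h,t]$ and $\operatorname{tr}\Phi(s)>j-\frac12$. The first of these has weight at most $\gamma=e^{-\Lambda\ell/8}$. Using (16) and $|\dot\chi|\le2L^2$,
$$\operatorname{tr}\Pi(t)\ge(1-\gamma)(j-\tfrac12),\qquad|\Pi\chi-p|(t)\le2L\gamma+\eta/2+2L^2h.$$
A large $\Lambda$ gives (15).

For $j=N$, (15) implies $\Pi_N\succeq I/4$ and an output error of at most $4\eta$. Use the tuning for $\eta/8$. With noise, compare $Z$ on $[t-\eta,t]$ with the noise-free solution that starts from $Z(t-\eta)$. By Gronwall's inequality, their outputs differ by at most $\eta/2$ when $\delta$ is small. ∎

## Appendix II. Proof of Theorems 1 to 4

### A. Proof of Theorem 1

Assume (a), and enlarge $L$ so that $L\ge\max\{1,\sup|u|\}$. The jet $\chi=[\theta]$ satisfies (3), (4), with $A$ the block shift, $B=L[0\ \cdots\ 0\ I]^T$ and $C=[u^T\ 0\ \cdots\ 0]$. This system has profile $\epsilon(\tau/L)$. Theorem 2, proved next, gives (c) and the prescribed time. Completeness of its solutions does not use excitation, so it may be started before $t_0$. Clearly (c) implies (b).

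Assume (b) from time $t_1$, and suppose MPE$_k$ fails on $[t_1,\infty)$. For some fixed $\tau$ there are windows and test curves $w_l$ with $\int|u^Tw_l|\to0$. After translation, a subsequence converges in $C^{k-1}$ to a curve whose final jet has norm one. This curve is not identically zero.

Multiply the $w_l$ by translates of one small bump function, supported inside the window and nonzero at a point where the limit is nonzero. This gives $\theta_l\in\Theta_k(L)$ with
$$\sup_{t\ge t_1}|\theta_l(t)|\ge c>0,\qquad\|u^T\theta_l\|_*\to0.$$
Both $\theta_l$ and $-\theta_l$ produce the record $y=0$ with noise tending to zero. This contradicts (b).

Finally, let $u$ be periodic. A null curve, normalized at an interior point, violates (2) for small $\tau$ in every period. Conversely, if (2) fails, take a subsequence along which the windows converge modulo the period. Translation is continuous in $L^1$, so the limit of the test curves is a null curve. The equivalence with uniqueness of $\theta$ follows by taking differences and multiplying by bump functions. ∎

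### B. Proof of Theorem 2

Put $x=\hat\chi-\chi$, and let $A,C$ denote the true matrices. After projection of the data, $\nu$ is bounded. Constants $c,c_1,c_2$ and those in $O(\cdot)$ depend only on $L$ and the dimensions. Each differential inequality below is checked on the limit values of the right-hand side. It is convex in the velocity, and therefore holds for all solutions.

*Step 1: entry into a bounded set.* Since $|d|\le1$,
$$-x^TB\big(\operatorname{sgn}(B^Ts)+d\big)\le2L|s-x|.$$
If $x\ne0$ and $|s-x|\le|x|/2$, then $x^T\psi(s)\ge|x|\psi(|x|)/4$. In that case
$$\tfrac d{dt}|x|\le L|x|+L\min\{|\nu|,2L\}+2L\frac{|s-x|}{|x|}-\frac\kappa4\psi(|x|).\tag{17}$$
We always have $|s-x|=|\vartheta-\chi|\le2L$. Hence $\frac d{dt}|x|\le-\kappa\psi(|x|)/8$ when $|x|\ge4L$. Similarly, $\frac d{dt}|\rho|\le-\kappa\psi(|\rho|)/2$ outside $[0,1]$. Since $\int_0^\infty dz/\psi(z)=\pi$, after a time $O(1/\kappa)$ we have permanently
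$$|x|\le4L,\qquad0\le\rho\le1,\qquad|\dot\rho|\le2\kappa.$$

The active projection then satisfies $|\pi_iZ_l|\le\rho/2$. Whenever $|Z_l|>\rho$,
$$\tfrac d{dt}(|Z_l|-\rho)\le1+2\kappa-24\kappa(1+|Z_l|^2).$$
So $|Z_l|\le\rho$ after a further time $O(1/\kappa)$. Even before that, $|Z_l|$ decreases when it exceeds one. All solutions are therefore bounded and complete.

Let $t_2=t_0+O(1/\kappa)$ lie $1/\kappa$ after these transients. From now on $t\ge t_2$.

*Step 2: the active output is accurate.* Fix $r>0$. Assume that $\|\nu\|_*\le\delta$, where $\delta$ is admissible in Proposition 2 for the finitely many $i$ with $2r_i\ge r$.

Suppose $\rho(t)\ge r$ and $\rho(t)\in[r_i/2,2r_i]$. During the preceding time $r_i/(8\kappa)$, the copy $Z=Z_{i\bmod2}$ has used index $i$. At the start of that interval its distance from $\mathcal K_i$ is at most $3r_i$.

Invariance implies $\mathsf n^Tf_i\le0$ for every outward normal $\mathsf n$ of $\mathcal K_i$. The distance thus decreases at rate at least $48\kappa$, and it vanishes within time $r_i/(16\kappa)$. Afterward $\dot Z=f_i(Z,\omega)-\mathsf n$, with $\mathsf n$ in the normal cone at $Z$. A curve in $\mathcal K_i$ has $\mathsf n^T\dot Z=0$ almost everywhere. Hence $|\mathsf n|^2=\mathsf n^Tf_i\le0$, and $\mathsf n=0$.

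The copy has therefore run as cascade $i$ for at least $r_i/(16\kappa)\ge(r_i/\kappa)^2$. Define
$$W=\max\{|x|,\ \rho/(12L)\}.$$
By Proposition 2, every limit value of $s$ satisfies
$$|s-x|\le\Big(\frac{r_i}\kappa\Big)^2\le\Big(\frac\rho{12L}\Big)^2\le\min\{W/2,\ W^{3/2}\}\qquad\text{when }\rho\ge r.\tag{18}$$

*Step 3: decay when $\rho\ge r$.* If $W=|x|$, then (17) and (18) give $\frac d{dt}|x|\le-\kappa W^{1/2}/8+L|\nu|$. If $W=\rho/(12L)$, then
$$|s|+|e|\le3LW+c|\nu|=\rho/4+c|\nu|,$$
so $\dot\rho\le-\kappa\rho^{1/2}/2+\kappa(c|\nu|)^{1/2}$. In both cases,
$$\dot W\le-c_1\kappa W^{1/2}+c_2\kappa|\nu|^{1/2}.\tag{19}$$

*Step 4: $\rho$ cannot stay small while the error is large.* Fix $\eta\in(0,1]$. The function $W$ is uniformly Lipschitz after $t_2$. Choose $\tau\le\min\{\eta/2,1/\kappa\}$ so small that $W$ changes by at most $\eta$ in time $\tau$. Take $r\le\eta/32$, and consider an interval on which $W\ge\eta$.

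If $r\le\rho\le2r$, then $|x|\ge\eta$, and (18) gives $|s|\ge\eta/2$. Since $\psi(\rho)\le\eta^{1/2}/2$, we get $\dot\rho>0$. Once $\rho>r$, it therefore stays above $r$ on the interval.

Suppose instead that $\rho\le r$ on a subinterval $[t-\tau,t]$. Both $s$ and $e$ are bounded, so
$$|\psi(s)|+|e|\le c\min\{1,|s|+|e|\}^{1/2}.$$
By (9), we can write
$$\dot x=Ax+Bv+\Delta,\qquad|v|\le2,\qquad|\Delta|+|Cx|\le c\big(\dot\rho+\kappa\psi(\rho)+|\nu|\big).$$
To make $v$ measurable, take the minimizer of $|\dot x-Ax-Bv|$ over $|v|\le2$ that has least norm. The right side of the last inequality integrates to $O(\kappa r^{1/2}+\delta)$.

Let $\dot w=Aw+Bv$ with $w(t)=x(t)$. Gronwall's inequality gives $\int_{t-\tau}^t|Cw|=O(\kappa r^{1/2}+\delta)$. But $|x(t)|\ge\eta\ge2\tau$, so Definition 3 applies to $w/|x(t)|$ and bounds this integral below by $\eta\epsilon(\tau)$. Choosing first $r$ and then $\delta$ small gives a contradiction.

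*Step 5: conclusion.* Consider a component of $\{t\ge t_2:W(t)>\eta\}$, with left endpoint $t_a$. By Step 4, inequality (19) holds on it after $t_a+\tau$. On an interval of length $\ell$ we have $\int|\nu|^{1/2}\le(\ell+1)\delta^{1/2}$. After decreasing $\delta$ again, integration gives
$$W(t)^{1/2}\le(W(t_a)+\eta)^{1/2}+\eta^{1/2}-\frac{c_1\kappa}4(t-t_a-\tau)\qquad(t\ge t_a+\tau).$$
A component that starts at $t_2$ has length $O(1/\kappa)$, because $W(t_2)\le4L$. Every other component has $W(t_a)=\eta$, and hence $W\le6\eta$ on it.

Thus $|x|\le6\eta$ after $t_0+O(1/\kappa)$, with a constant independent of $\eta$. Choose $\kappa$ so that this time is at most $t_0+T$. The estimator does not depend on $\eta$, so it is robustly exact. ∎

### C. Proof of Theorem 3

The vector formed by $\zeta$ and the jet of $(a,b)$ satisfies (3), with $A$ affine in $(y,u_p)$. It satisfies (4) with a larger constant. By Theorem 2, it suffices to find a profile common to the class.

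Suppose there is none. By the Arzelà–Ascoli theorem and periodicity of $\xi$, a sequence of counterexamples has a limit on some window. The limit is a plant satisfying (5), (6), with $2m$-smooth coefficients and an input that is continuous and Lipschitz on no interval. It comes with a nonzero triple $(w,\tilde a,\tilde b)$, where $\tilde a,\tilde b$ are $2m$-smooth and
$$\dot w=Sw+\tilde a\zeta_1+\tilde bu_p,\qquad w_1\equiv0.$$

Set $w_j=\tilde a_j=\tilde b_j=0$ for $j>m$, and define vectors
$$c_0=0,\qquad c_j=\dot c_{j-1}+F^Tc_{j-1}+\tilde a_j\mathrm e_1\qquad(1\le j\le2m).$$
Each $c_j$ is $(2m+1-j)$-smooth. The identity $w_j+c_{j-1}^T\zeta\equiv0$ holds for $j=1$. If it holds for $j$, differentiation gives
$$(w_{j+1}+c_j^T\zeta)+(\tilde b_j+c_{j-1}^Tb)\,u_p=0.\tag{20}$$
Both brackets are Lipschitz. If the second were nonzero somewhere, $u_p$ would be Lipschitz nearby. So both vanish, and by induction this holds for $j=1,\dots,2m$.

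In particular, $c_j^Tb=0$ for $m\le j\le2m-1$. For these $j$,
$$\tfrac d{dt}(c_j^Tg)=c_{j+1}^Tg+c_j^T\mathcal Dg.$$
Induction on $i$ gives $c_j^T\mathcal D^ib=0$ for $m\le j\le2m-1-i$. By (6), $c_m=0$.

Suppose $l$ is the least index with $\tilde a_l\not\equiv0$. Then $c_l=\tilde a_l\mathrm e_1$. Each further step of the recursion copies the last nonzero entry one place down. Entry $m-l+1$ of $c_m$ is therefore $\tilde a_l$, a contradiction.

Hence $\tilde a=0$ and all $c_j$ vanish. The brackets in (20) now give $\tilde b=0$ and $w=0$, although the triple was nonzero. ∎

### D. Proof of Theorem 4

Write $x=\hat\theta-\theta$, $X=|x|$ and $z=u^Tx=e+\nu$. Constants depend only on $\alpha,H,c_0$, and $K$ is taken large in terms of them.

*Step 1: preliminary bounds.* We have $\sigma\ge0$. Where $h>0$,
$$\dot h=\frac{|e|}{2Kh}-\frac12\ge-\frac12.$$
The quantity $\max\{\|P\|,|q|/2\}$ decreases at rate at least one whenever it exceeds $h$, so it never does. Thus $\lambda=2/h$ where $h>0$, and $P=0$, $q=0$ where $h=0$.

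Since $z\operatorname{sgn}e\ge-\delta$, for $X>K\delta^{1-\alpha}$ we have
$$\dot X\le2-3\,\frac{x^T}{X}\operatorname{sgn}(\hat\theta-P^+q).\tag{21}$$
Also $X(0)\le2$, so $X\le7$ on $[0,1]$. Work on the maximal initial interval on which $X\le8$. There $|\dot x|\le2K$. Define
$$g=(X/K)^{1/(1-\alpha)},\qquad\text{so that}\qquad Xg^\alpha=Kg.$$
Both $g$ and $|\dot g|$ tend to zero uniformly as $K\to\infty$.

*Step 2: the window is not too long.* Suppose $z(t)>\delta$. Since $|z(0)|\le\delta$, there is a last earlier time $t'$ with $z(t')=\delta$. Let $H\ell_0^\alpha=1/16$ and $\ell=\min\{\ell_0,t-t'\}$. On $(t-\ell,t)$ we have $e>0$, and hence $u^T(t)\dot x\le-K/2$. Therefore
$$\begin{aligned}z(t)&\le z(t-\ell)-K\ell/2+H\ell^\alpha\big(X(t)+2K\ell\big)\\&\le z(t-\ell)+HX(t)\ell^\alpha-K\ell/4.\end{aligned}$$
For large $K$ this rules out $\ell=\ell_0$. So $z(t)\le\delta+c_1Kg(t)$, where $c_1=\sup_{r\ge0}(Hr^\alpha-r/4)$.

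The case $z(t)<-\delta$ is symmetric, so $|e|/K\le c_1g+\delta$. If $h>2(c_1g+\delta)$, then $\dot h\le-1/4$, while $2c_1|\dot g|\le1/4$. Hence
$$h\le2(c_1g+\delta).$$

*Step 3: the window is not too short.* Fix $t\ge1$ with $X(t)>K\delta^{1-\alpha}$, that is, with $g_*:=g(t)>\delta$. On $[t-2g_*,t]$ we have $X\ge X(t)/2$ and $g\le2g_*$.

Choose $c_2\in(0,1]$ with $c_0c_2^\alpha\ge8c_2$, and put $\ell=c_2g_*$. For $s\in[t-g_*,t]$ and $K\ge1/c_2$, condition (10) gives
$$\frac1\ell\int_{s-\ell}^s|e|\ge\frac{c_0\ell^\alpha X(t)}2-2K\ell-\delta\ge K\ell.$$
Integrating the equation for $\sigma$ yields $h(s)^2\ge\ell^2-\ell\big(h(s)+\ell/2\big)$, so $h(s)\ge\ell/3$. Together with Step 2,
$$c_2g_*/3\le h\le(4c_1+2)g_*\qquad\text{on }[t-g_*,t].$$

*Step 4: the least-squares estimate is accurate.* The values $P(t)$ and $q(t)$ are the integrals of $uu^T$ and $uy$ since the last zero of $h$, with weight
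$$\gamma(s)=\exp\Big(-\int_s^t\frac2h\Big)\le\Big(1+\frac{t-s}{2h(t)}\Big)^{-4}.$$
On $[t-g_*,t]$ we have $\gamma\ge e^{-6/c_2}$. By (10) and Cauchy–Schwarz, $P(t)\succeq c_3g_*^{1+2\alpha}I$.

Put $\Delta=P^{-1}q-\theta(t)$. Since $|y(s)-u^T(s)\theta(t)|\le t-s+\delta$, Cauchy–Schwarz also gives
$$\Delta^TP\Delta\le\int\gamma(s)(t-s+\delta)^2\,ds\le c_4g_*^3.$$
Thus $|\Delta|\le c_5g_*^{1-\alpha}=c_5X(t)/K\le X(t)/2$. By (21),
$$\dot X\le2-\tfrac{3\sqrt3}2<-\tfrac12$$
whenever $t\ge1$ and $X>K\delta^{1-\alpha}$. So $X$ never reaches $8$, and $X\le K\delta^{1-\alpha}$ for $t\ge15$.

*Step 5: the lower bound.* Let $n\ge2$ and let $\delta>0$ be small. Put $\bar u(t)=\delta^{-1}\int_t^{t+\delta}u$. Then $|\bar u-u|\le H\delta^\alpha\le1/2$ and $|\dot{\bar u}|\le H\delta^{\alpha-1}$. Solve
$$\dot w=-\frac{\dot{\bar u}^Tw}{|\bar u|^2}\,\bar u$$
from a unit vector orthogonal to $\bar u(0)$. The solution satisfies $\bar u^Tw=0$, $|w|=1$ and $|\dot w|\le2H\delta^{\alpha-1}$.

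The two parameters $\theta=\pm\delta^{1-\alpha}w/(2H)$ belong to $\Theta_1(1)$ and have $|u^T\theta|\le\delta/2$. Both are compatible with the record $y=0$. At each time, any estimate is at distance at least $\delta^{1-\alpha}/(2H)$ from one of them. ∎
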